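# A Level-Crossing Proof of Convergence for the Multiobjective Proximal Gradient Algorithm on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the multiobjective proximal gradient algorithm on a finite-dimensional Hadamard manifold. Each objective is a geodesically $L$-smooth function plus a real-valued geodesically convex function, and the proximal parameter satisfies $l\ge L$. A direct argument shows that every point which is not Pareto stationary has a neighbourhood that the iterates visit at most once. Hence all cluster points are Pareto stationary. The inequality behind this argument also gives the known linear rate under the Polyak–Łojasiewicz inequality. An earlier assertion, that a lower bound on the objective values forces a cluster point to exist, is shown to be false.

**Keywords:** Hadamard manifold, multiobjective optimization, proximal gradient algorithm, Pareto stationary point, Polyak–Łojasiewicz inequality

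## 1. Introduction

Many Euclidean optimization methods can be transferred to a Riemannian manifold by means of the exponential map. Their convergence proofs transfer less easily, because a subproblem that is convex in Euclidean space may lose its convexity in the tangent space. It is therefore useful to have proofs that ask very little of the subproblem.

Tanabe, Fukuda and Yamashita [2] introduced the multiobjective proximal gradient method in $\mathbb R^n$ and proved that its cluster points are Pareto stationary. In [3] they obtained convergence rates, including a linear rate under a Polyak–Łojasiewicz (PL) inequality, which extends the scalar result of Karimi, Nutini and Schmidt [4]. They also noted that stationarity can be recovered from a merit function, once that function is known to be lower semicontinuous, to vanish exactly at stationary points, and to tend to zero along the iterates. Huang and Wei [5] analysed a scalar Riemannian method, in which only a stationary point of the subproblem is required, through vanishing steps and closedness of the subdifferential. Chen, Tang and Yang [6] studied vector majorization–minimization with strongly convex surrogates, taking the passage from vanishing model decrease to stationarity as an assumption.

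The paper [1] carries the method of [2] to Hadamard manifolds. Its convergence theorem [1, Theorem 1] is reached through strong convexity of the subproblem, uniqueness of its solution, two cited continuity theorems of parametric optimization, a characterization of stationarity by a zero step, and square summability of the steps. Its rate theorem [1, Theorem 3] uses a comparison theorem for merit functions quoted from the Euclidean case.

Here both results are proved without these ingredients. Near a nonstationary point, one step of the algorithm takes the first objective from above a fixed level to below it. A nonincreasing sequence can do this only once.

Two ideas in this argument come from earlier work. Comparing the minimizer of the model with a fixed trial point is the device of Razaviyayn, Hong and Luo [7, Theorem 1], whose scalar Euclidean proof is the closest one known to us. The principle that locally uniform descent excludes cluster points is classical; see Polak [8]. The proof in [7] links consecutive terms of a convergent subsequence and passes to the limit. We replace that step by writing down one open set, which also gives the stronger "at most one visit" conclusion. Our rate proof follows [3, Theorem 5.4], with one substitution in place of the comparison theorem.

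One clause of [1, Theorem 1] cannot be proved: it asserts that cluster points exist whenever the objective values along the iterates are bounded below. Remark 2 gives a counterexample. We prove existence when the initial sublevel set is bounded, and also when the PL inequality holds and $l>L$.

Section 2 fixes the notation. Section 3 contains the algorithm, its convergence and its rate. Section 4 concludes.

## 2. Preliminaries

Let $M$ be a finite-dimensional Hadamard manifold with distance $d$. We use two textbook facts [9, 10].

- Each $\exp_x:T_xM\to M$ is a diffeomorphism, $\|\exp_x^{-1}y\|=d(x,y)$, and $(x,y)\mapsto\exp_x^{-1}y$ is continuous from $M\times M$ to $TM$.
- Every real-valued geodesically convex function on $M$ is continuous.

**Definition 1.** A function $g:M\to\mathbb R$ is *geodesically convex* if, for all $x\in M$, $v\in T_xM$ and $t\in[0,1]$,
$$g(\exp_x tv)-g(x)\le t\,\bigl(g(\exp_x v)-g(x)\bigr).\tag{1}$$

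**Definition 2.** A function $f\in C^1(M)$ is *geodesically $L$-smooth*, where $L>0$, if for all $x,y\in M$,
$$f(y)-f(x)\le\langle\operatorname{grad}f(x),\exp_x^{-1}y\rangle+\frac L2 d(x,y)^2.\tag{2}$$

In [1] the gradient is also assumed to be Lipschitz. We need only (2).

**Definition 3.** The *directional derivative* of $h:M\to\mathbb R$ at $x$ along $v\in T_xM$ is
$$h'(x;v)=\lim_{t\downarrow0}\frac{h(\exp_x tv)-h(x)}t.$$

For $h\in C^1(M)$ it equals $\langle\operatorname{grad}h(x),v\rangle$. For geodesically convex $h$ it exists and is finite, since $t\mapsto h(\exp_x tv)$ is convex on $\mathbb R$.

**Definition 4.** Let $F=(F_i)_{i\in I}:M\to\mathbb R^m$, where $I=\{1,\dots,m\}$. A point $x$ is *weakly Pareto optimal* if no $y\in M$ satisfies $F_i(y)<F_i(x)$ for all $i$. It is *Pareto stationary* if
$$\max_{i\in I}F_i'(x;v)\ge0\qquad\text{for all }v\in T_xM.$$

Inequalities between vectors are understood componentwise.

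## 3. The Multiobjective Proximal Gradient Algorithm on Hadamard Manifolds

### 3.1. The algorithm and its convergence

Consider the problem
$$\min_{x\in M}F(x),\qquad F_i=f_i+g_i\quad(i\in I),\tag{3}$$
where $f_i$ is geodesically $L_i$-smooth and $g_i:M\to\mathbb R$ is geodesically convex. Put $L=\max_iL_i$. For $r\ge0$ define
$$\varphi_r(x,y)=\max_{i\in I}\Bigl\{\langle\operatorname{grad}f_i(x),\exp_x^{-1}y\rangle+g_i(y)-g_i(x)\Bigr\}+\frac r2d(x,y)^2.$$
This function is continuous on $M\times M$, and $\varphi_r(x,x)=0$. The algorithm of [1], written in the variable $y=\exp_{x_k}v$, is as follows. We allow $l=L$ as well as $l>L$.

**Algorithm 1.**

*Step 1.* Choose $l\ge L$ and $x_0\in M$. Set $k=0$.

*Step 2.* Let $x_{k+1}$ be any global minimizer of $\varphi_l(x_k,\cdot)$.

*Step 3.* If $x_{k+1}=x_k$, stop.

*Step 4.* Increase $k$ by one and return to Step 2.

If the algorithm stops, we continue the sequence as a constant, so that Step 2 holds for every $k$.

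**Remark 1.** Step 2 can always be carried out. Let $C$ be the maximum of $|\varphi_0(x,\exp_xw)|$ over $\|w\|\le1$. For $\|v\|\ge1$, inequality (1) with $t=1/\|v\|$ gives
$$\varphi_r(x,\exp_xv)\ge-C\|v\|+\frac r2\|v\|^2.$$
For $r>0$ the left side is thus continuous and coercive in $v$, and attains its minimum.

By (2) and Step 2,
$$F_i(x_{k+1})-F_i(x_k)\le\varphi_l(x_k,x_{k+1})\le\varphi_l(x_k,y)\qquad(i\in I,\ y\in M).\tag{4}$$
Taking $y=x_k$ shows that each sequence $\{F_i(x_k)\}$ is nonincreasing.

**Theorem 1.** *Let $\{x_k\}$ be generated by Algorithm 1 for problem (3). Every point that is not Pareto stationary has a neighbourhood containing $x_k$ for at most one index $k$. Consequently, every cluster point of $\{x_k\}$ is Pareto stationary. If $\{x:F(x)\le F(x_0)\}$ is bounded, a cluster point exists.*

**Proof.** Suppose that $z$ is not Pareto stationary. Then, for some $v\in T_zM$,
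$$\lim_{t\downarrow0}\frac{\varphi_l(z,\exp_ztv)}t=\max_{i\in I}\bigl\{\langle\operatorname{grad}f_i(z),v\rangle+g_i'(z;v)\bigr\}=\max_{i\in I}F_i'(z;v)<0.$$
So we can fix $y\in M$ with $\varphi_l(z,y)<0$, and a number $a$ strictly between $F_1(z)+\varphi_l(z,y)$ and $F_1(z)$. The set
$$U=\{x\in M:\ F_1(x)+\varphi_l(x,y)<a<F_1(x)\}$$
is open and contains $z$. If $x_k\in U$, then $F_1(x_{k+1})<a$ by (4). By monotonicity, $F_1(x_j)<a$ for all $j>k$, so no later iterate lies in $U$.

Finally, the iterates lie in the closed set $\{x:F(x)\le F(x_0)\}$, which is compact if it is bounded. ∎

**Remark 2.** A lower bound on the objectives does not guarantee a cluster point, contrary to the last clause of [1, Theorem 1]. Take $M=\mathbb R$, $m=1$, $g_1=0$ and $f_1(x)=\log(1+e^{-x})$. Then $f_1>0$ and $0<f_1''\le1/4$, so the hypotheses of that theorem hold with $L=1/4$. However, $f_1'<0$ everywhere. There is no stationary point, and by Theorem 1 no run of the algorithm has a cluster point.

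**Remark 3.** The convexity of $v\mapsto\varphi_l(x,\exp_xv)$, on which the proof in [1] relies, can fail. Related failures of convexity are discussed in [11]. Consider the hyperbolic plane
$$\{X\in\mathbb R^3:\ X_0^2-X_1^2-X_2^2=1,\ X_0>0\},$$
with $m=1$, $f_1=0$ and $g_1(X)=X_1^2$. Along unit-speed geodesics $X_1''=X_1$, so $(X_1^2)''=2(X_1')^2+2X_1^2\ge0$. Thus $g_1$ is geodesically convex. At $x=(1,0,0)$, for $v=(v_1,v_2)\ne0$,
$$\varphi_l(x,\exp_xv)=v_1^2\,\frac{\sinh^2\|v\|}{\|v\|^2}+\frac l2\|v\|^2.$$
As $s\to\infty$, the values at $(2,0)$ and $(0,2s)$ are $O(s^2)$, while the value at their midpoint $(1,s)$ grows exponentially. The function is therefore nonconvex for every $l$. This is why Step 2 does not presume a unique minimizer.

### 3.2. The rate of convergence

We now apply (4) with a different trial point. The following definitions are those of [1, 3].

**Definition 5.** The *simple* and *regularized merit functions* of (3) are
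$$u_0(x)=\sup_{y\in M}\min_{i\in I}\{F_i(x)-F_i(y)\},\qquad u_L(x)=-\min_{y\in M}\varphi_L(x,y).$$

Taking $y=x$ shows that both are nonnegative. By Remark 1, $u_L$ is finite. By Definition 4, $u_0(x)=0$ exactly when $x$ is weakly Pareto optimal.

**Definition 6.** Problem (3) satisfies the *PL inequality* with constant $c>0$ if
$$L\,u_L(x)\ge c\,u_0(x)\qquad\text{for all }x\in M.\tag{5}$$

In that case $u_0$ is finite too.

**Theorem 2.** *If problem (3) satisfies (5), then every sequence generated by Algorithm 1 satisfies*
$$u_0(x_{k+1})\le\Bigl(1-\frac cl\Bigr)u_0(x_k)\qquad(k\ge0).$$

**Proof.** Let $\exp_{x_k}v$ minimize $\varphi_L(x_k,\cdot)$, and put $t=L/l\in(0,1]$, so that $lt^2=tL$. Applying (4), (1) and (5) in turn gives, for every $i$,
$$F_i(x_{k+1})-F_i(x_k)\le\varphi_l(x_k,\exp_{x_k}tv)\le t\,\varphi_L(x_k,\exp_{x_k}v)=-\frac Ll u_L(x_k)\le-\frac cl u_0(x_k).$$
Add $F_i(x_k)-F_i(y)$ to both ends, take the minimum over $i$, and then take the supremum over $y\in M$. ∎

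The PL inequality also gives the existence of a limit, with no boundedness assumption.

**Corollary 1.** *Suppose that (5) holds and $l>L$, and put $q=\max\{0,1-c/l\}$. Then every sequence generated by Algorithm 1 converges to a weakly Pareto optimal point $x^*$, and*
$$d(x_k,x^*)\le\sqrt{\frac{2u_0(x_0)}{l-L}}\;\frac{q^{k/2}}{1-\sqrt q}\qquad(k\ge1).$$

**Proof.** By (2) and $\varphi_l(x_k,x_{k+1})\le0$, for every $i$,
$$F_i(x_{k+1})-F_i(x_k)\le\varphi_L(x_k,x_{k+1})\le-\frac{l-L}2d(x_k,x_{k+1})^2.$$
Taking $y=x_{k+1}$ in the definition of $u_0(x_k)$ and using Theorem 2, we obtain
$$\frac{l-L}2d(x_k,x_{k+1})^2\le u_0(x_k)\le q^ku_0(x_0)\qquad(k\ge1).$$
The step lengths are therefore bounded by a geometric sequence. Since $M$ is complete, summing them gives the limit $x^*$ and the stated bound. By continuity and monotonicity, $F(x^*)\le F(x_k)$. Hence $0\le u_0(x^*)\le u_0(x_k)\to0$. ∎

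## 4. Conclusion

For problem (3) on a finite-dimensional Hadamard manifold and $l\ge L$, inequality (4) yields both the Pareto stationarity of cluster points and the rate $1-c/l$ under the PL inequality. Neither proof needs convexity of the subproblem, uniqueness or continuity of its solution, or an estimate of the step lengths. The existence of cluster points requires more than a lower bound on the objectives. A bounded initial sublevel set suffices, and so does the PL inequality with $l>L$.
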